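# A short derivation of the limited sampling biases of information measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information estimated from a finite number $N$ of stimulus–response trials is biased. Panzeri and Treves gave the leading term of this bias, both for the mutual information and for the information conditional on one stimulus. We give a short proof of their formulae, with error $O(N^{-2})$, for independent trials, finitely many stimuli and bins, and any regularization fixed in advance. Each bias is written exactly through averages of a non-negative divergence. A finite geometric sum then turns the divergence into a polynomial, with an error bounded by a multiple of the divergence itself. One argument covers both measures, with random or prescribed stimuli, and gives the expansion in $1/N$ to all orders. It also yields an error bound with an absolute constant when every non-zero expected bin count is at least one. Under a boundedness and an integrability condition, it yields the formulae for unbinned kernels with error $o(1/N)$.

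## 1. Introduction

The information that a neuron carries about a set of stimuli is usually estimated by putting observed frequencies in place of probabilities. With the numbers of trials that an experiment allows, the resulting systematic error can rival the quantity being measured. A widely used remedy is to subtract the leading term of the error. Panzeri and Treves (1996), hereafter PT, calculated this term for two information measures, several regularizations and two ways of presenting the stimuli.

The obstacle to a short proof is that the logarithm is singular at an empty bin. For the conditional information one must also divide by a random number of trials. We remove both singularities in a single algebraic step, valid for every outcome of the experiment. Three second moments then remain to be computed. The results are stated in sections 3–5. Appendix A contains the whole proof of the main theorem, and appendix B contains three supplements.

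## 2. Raw estimates and earlier calculations of their bias

There are $S$ stimuli, with probabilities $p(s)>0$, and $N$ independent trials $(s_j,r_j)$. The response $r_j$ has distribution $P(\cdot|s_j)$. In the *random design* each $s_j$ is drawn from $p(s)$. In the *fixed design* the $s_j$ are prescribed, and stimulus $s$ occurs exactly $Np(s)$ times.

A regularization spreads each trial over $R$ bins, with weights $E_i(s_j,r_j)\ge0$ that sum to one. As in the calculation of PT, the functions $E_i$ do not fluctuate with the sample. The frequency table is

$$p_N(s,i)=\frac1N\sum_{j=1}^N \mathbf 1[s_j=s]\,E_i(s,r_j). \tag{1}$$

Its marginals are $p_N(s)=N_s/N$ and $p_N(i)$, and $p_N(i|s)=p_N(s,i)/p_N(s)$. The raw estimates of the conditional and the mutual information are

$$I_N(s)=\sum_i p_N(i|s)\ln\frac{p_N(i|s)}{p_N(i)},\qquad I_N=\sum_s p_N(s)I_N(s). \tag{2}$$

Their targets $I(s)$ and $I$ are the same expressions formed from the mean table $p(s,i)=\langle p_N(s,i)\rangle$. Since $I_N(s)$ is defined only if $s$ has been presented, it is averaged conditionally on $N_s\ge1$, which we denote by $\langle\cdot\rangle'$. Cells and bins of zero probability are almost surely empty and are omitted from all sums. Information is in nats; division by $\ln 2$ converts it to bits.

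For simple binning the bias of the mutual information goes back to Miller (1955). Basharin (1959) and Harris (1975) obtained the corresponding entropy formulae by Taylor expansion, and recent treatments such as Bâ (2026) rest on these results. They do not cover smoothed responses or the conditional information.

Treves and Panzeri (1995) used the replica trick. PT, following Carlton (1969), expand the logarithm in an infinite series and expand each term again binomially. They then truncate moments of every order and resum, without bounding the sum of the discarded terms.

The standard rigorous alternative is the delta method for moments (Cramér 1946, section 27.7; Hurt 1976). One computes the second derivatives of each measure in the entries of the table and bounds a Taylor remainder near the mean. A separate estimate disposes of outcomes far from the mean. There the derivatives diverge, and $I_N(s)$ itself can be as large as $\ln N$.

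Our proof retains the elementary moment count of the delta method and borrows two further ingredients. One is that the bias of an entropy is minus an average relative entropy (see Paninski 2003). The other is the integral that expresses relative entropy through $\chi^2$-type terms (see Nishiyama and Sason 2020). For a single entropy our polynomials are the Taylor polynomials of $w\ln w$, for which global bounds are known (e.g. Wu and Yang 2016), and we claim no gain in that special case. The gain lies in treating the full theorem by one inequality, (A7), which absorbs the random denominator and both arguments of the logarithm together.

## 3. The leading correction

Given $s$, the weight $E_i$ has mean $p(i|s)$. Let $q(i|s)$ be its mean square, and put

$$q(i)=\sum_s p(s)q(i|s),\qquad v(i|s)=q(i|s)-p(i|s)^2,\qquad v(i)=N\operatorname{Var}p_N(i). \tag{3}$$

**Theorem.** *Fix the probabilities and a regularization with finitely many bins. In either design, both biases have asymptotic expansions to all orders in integer powers of $1/N$, and*

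$$\langle I_N\rangle-I=C_1+O(N^{-2}),\qquad \langle I_N(s)\rangle'-I(s)=C_1(s)+O(N^{-2}), \tag{4}$$

*where*

$$C_1=\frac1{2N}\left\{\sum_{s,i}\frac{v(i|s)}{p(i|s)}-\sum_i\frac{v(i)}{p(i)}\right\}, \tag{5}$$

$$C_1(s)=\frac1{2N}\sum_i\left\{\frac{v(i|s)}{p(s)\,p(i|s)}-\frac{2v(i|s)}{p(i)}+\frac{p(i|s)\,v(i)}{p(i)^2}\right\}. \tag{6}$$

*Equation (4) remains true if $1/p(s)$ in (6) is replaced by $\langle1/p_N(s)\rangle'$, as in PT.*

In the rest of this section the design is random, so that $v(i)=q(i)-p(i)^2$.

### 3.1. Simple binning

Here each $E_i$ is 0 or 1, so $q=p$. Let $\tilde R_s$ be the number of bins with $p(i|s)>0$, and $\tilde R$ the number with $p(i)>0$. Then

$$C_1=\frac1{2N}\Big\{\sum_s\tilde R_s-\tilde R-(S-1)\Big\}, \tag{7}$$

which is equation (6) of PT. The same substitution in $C_1(s)$ gives their equation (9).

### 3.2. Smoothed bins and network outputs

The weight $E_i$ may be the integral of a kernel over bin $i$. It may also be the $i$th output of a network trained on separate data, with $N$ counting the test trials. In both cases

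$$C_1=\frac1{2N}\Big\{\sum_{s,i}\frac{q(i|s)}{p(i|s)}-\sum_i\frac{q(i)}{p(i)}-(S-1)\Big\}. \tag{8}$$

This is equation (16) of PT, and $C_1(s)$ becomes their equation (17). The next term for the mutual information is derived in appendix B.1.

### 3.3. Smoothing without bins

Replace the label $i$ by a continuous variable $r$, the weights by a probability density $K(r;s_j,r_j)$ in $r$, and sums over bins by integrals. Then (5) and (6) become equations (28) and (29) of PT, with their $\tilde Q$ read as a population mean. PT reach these by refining the bins in the formulae, and state no error term.

In appendix B.3 we prove (4) in this setting, in either design, with error $o(1/N)$ and under two conditions:

- (a) for almost every $r$, the kernel is a bounded function of the trial;
- (b) $\int \mathrm dr\,q(r|s)/p(r|s)<\infty$ for every $s$.

Condition (b) says that the separate integrals in the formula are finite. It also appears in the study of smoothed empirical measures (Goldfeld *et al* 2020, Sreekumar *et al* 2022). Both conditions hold, for example, for bounded responses and a Gaussian kernel of fixed width.

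## 4. The correction with prescribed stimuli

The design enters the theorem only through $v(i)$. In the fixed design $v(i)=\sum_sp(s)v(i|s)$, and therefore

$$C_1=\frac1{2N}\Big\{\sum_{s,i}\Big[\frac{q(i|s)}{p(i|s)}+\frac{p(s)p(i|s)^2}{p(i)}\Big]-\sum_i\frac{q(i)}{p(i)}-S\Big\}. \tag{9}$$

This is equation (31) of PT, and $C_1(s)$ becomes their equation (32).

## 5. How many trials are enough?

PT expect the leading term to be accurate when every expected count $n_{si}=Np(s,i)$ is large. Appendix B.2 makes this precise. Suppose that there are finitely many bins and that every non-zero $n_{si}$ is at least one. Then, in either design,

$$\big|\langle I_N\rangle-I-C_1\big|\le A\sum_{s,i}\frac{p(s,i)}{n_{si}^2},\qquad
\big|\langle I_N(s)\rangle'-I(s)-C_1(s)\big|\le A\sum_i\frac{p(i|s)}{n_{si}^2}, \tag{10}$$

with $C_1$ and $C_1(s)$ as in (5) and (6). The constant $A$ is absolute. Thus, if all non-zero expected counts are at least $n\ge1$, the remaining error is at most $A/n^2$, whatever the regularization and the numbers of stimuli and bins.

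## 6. Conclusions

The leading corrections of PT all come from one fact: the average divergence between two normalized frequencies is, to leading order, half their mean square difference. Proving this requires no infinite series, no derivatives of the information measures and no tail estimate for the frequencies. The results concern the corrections evaluated at the true probabilities. Estimating them from data, for which PT propose a Bayesian count of the relevant bins, is a separate problem.

## Appendix A. Proof of the theorem

For a cell $(s,i)$ with $p(s,i)>0$, put

$$x=\frac{p_N(s,i)}{p(s,i)},\qquad y=\frac{p_N(s)}{p(s)},\qquad z=\frac{p_N(i)}{p(i)},\qquad \ell=\ln\frac{p(i|s)}{p(i)}.$$

Each of $x,y,z$ has mean one, and $x=0$ whenever $yz=0$. Define

$$D(a,b)=a\ln(a/b)-a+b,\qquad D(0,b)=b.$$

Let $G=D(x,yz)/y$, with $G=0$ when $y=0$.

### A.1. The bias as an average divergence

By definition, $I_N=\sum_{s,i}p(s,i)\,x\,[\ell+\ln(x/y)-\ln z]$. We have $\sum_sp(s,i)x=p(i)z$. Moreover, the sums $\sum_{s,i} p(s,i)x$, $\sum_{s,i} p(s,i)y$ and $\sum_i p(i)z$ all equal one, so the linear terms of $D$ may be inserted at no cost. Averaging gives

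$$\langle I_N\rangle-I=\sum_{s,i}p(s,i)\langle D(x,y)\rangle-\sum_ip(i)\langle D(z,1)\rangle. \tag{A1}$$

Likewise, if $N_s\ge1$ then $\sum_ip(i|s)x/y=1$, and

$$I_N(s)=\sum_ip(i|s)\frac xy\Big[\ell+\ln\frac{x}{yz}\Big]=\sum_ip(i|s)\Big[\frac xy\,\ell+G+1-z\Big].$$

Given the stimuli, $x/y$ has mean one. Let $\pi$ be the probability that $N_s=0$. Using $\langle 1-z\rangle=0$, we obtain

$$(1-\pi)\big[\langle I_N(s)\rangle'-I(s)\big]=\sum_ip(i|s)\langle G\rangle+\epsilon,\qquad \epsilon=\sum_ip(i|s)\big\langle(z-1)\mathbf 1[N_s=0]\big\rangle. \tag{A2}$$

In the fixed design $\pi=\epsilon=0$. In the random design, the contribution of one trial to $z$ is independent of the event that the other trials avoid $s$. Hence $0\le\langle z\mathbf 1[N_s=0]\rangle\le(1-p(s))^{N-1}$, and

$$\pi,\ |\epsilon|\le(1-p(s))^{N-1}. \tag{A3}$$

These two quantities do not affect any power of $1/N$.

### A.2. Averages of polynomials

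Degrees of polynomials will always refer to the variables $x-1$, $y-1$, $z-1$.

**Lemma 1.** *The average of a monomial of degree $k$ is a polynomial in $1/N$ and is $O(N^{-\lceil k/2\rceil})$.*

*Proof.* Each factor is $1/N$ times a sum of bounded terms of mean zero, one for each trial. Multiply out, and classify the terms by the partition of the $k$ factors into blocks that refer to the same trial. In the fixed design, classify them also by the stimuli of these trials.

All terms in a class have the same average, which does not depend on $N$. By independence it vanishes if some block has only one element, so only classes with at most $\lfloor k/2\rfloor$ blocks contribute. The size of a class is a falling factorial of $N$, or a product of falling factorials of the numbers $Np(s)$. It is therefore a polynomial in $N$ whose degree is the number of blocks. Division by $N^k$ gives the claim. ∎

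### A.3. Replacing the divergence by a polynomial

**Lemma 2.** *Let $(a,b,c)$ be $(x,y,1)$, $(x,yz,y)$, or $(w,1,1)$ with $w$ one of $x,y,z$. Put $F=D(a,b)/c$, with $F=0$ if $c=0$. Then $\langle F\rangle$ has an asymptotic expansion to all orders in $1/N$, and*

$$\langle F\rangle=\tfrac12\langle(a-b)^2\rangle+O(N^{-2}). \tag{A4}$$

*Proof.* If $bc>0$, a linear substitution in $D(a,b)=\int_b^a(a-\tau)\,\mathrm d\tau/\tau$ gives

$$F=(a-b)^2\int_0^1\frac{1-\lambda}{W}\,\mathrm d\lambda,\qquad W=\lambda ac+(1-\lambda)bc. \tag{A5}$$

For even $k\ge2$, multiply the integrand by $1-(1-W)^k$. This factor is divisible by $W$, so the result is a polynomial in $x,y,z$ with numerical coefficients:

$$F_k=(a-b)^2\int_0^1(1-\lambda)\sum_{m=0}^{k-1}(1-W)^m\,\mathrm d\lambda. \tag{A6}$$

The integrand in (A5) is non-negative, and $W$ lies between $ac$ and $bc$. Therefore

$$0\le F-F_k\le F\,\big[(1-ac)^k+(1-bc)^k\big]. \tag{A7}$$

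If $bc=0$, then $a=b=0$ and $F=F_k=0$. So (A7) holds for every outcome.

A crude bound on $F$ now suffices. For $bc>0$, the inequality $W\ge(1-\lambda)bc$ gives

$$F\le\frac{(a-b)^2}{bc}\le\frac{a^2}{bc}+\frac bc. \tag{A8}$$

Wherever they are defined, $x$, $y$, $z$, $x/y$ and $x/z$ are at most $1/p(s,i)$, and $1/y\le N$. Hence $F\le2N/p(s,i)^2$ in every case.

The square bracket in (A7) has no terms of degree below $k$, so lemma 1 gives

$$\langle F\rangle=\langle F_k\rangle+O(N^{1-k/2}).$$

Since $\langle F_k\rangle$ is a polynomial in $1/N$ and $k$ is arbitrarily large, the expansion exists to all orders. Finally take $k=6$. The term $m=0$ of (A6) is $\frac12(a-b)^2$. The other terms contain only monomials of degree at least three, whose averages are $O(N^{-2})$. ∎

### A.4. Three second moments

We have

$$x-y=\frac1{Np(s,i)}\sum_j\mathbf 1[s_j=s]\,\big(E_i(s,r_j)-p(i|s)\big).$$

In either design the summands are independent with mean zero, and the expected number of trials with stimulus $s$ is $Np(s)$. Together with the definition of $v(i)$, this gives

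$$\langle(x-y)^2\rangle=\frac{v(i|s)}{Np(s)p(i|s)^2},\qquad
\langle(x-y)(z-1)\rangle=\frac{v(i|s)}{Np(i|s)p(i)},\qquad
\langle(z-1)^2\rangle=\frac{v(i)}{Np(i)^2}. \tag{A9}$$

Inserting (A4) and (A9) in (A1) gives (5).

Next, $x-yz=(x-y)-(z-1)-(y-1)(z-1)$. The two lemmas therefore give

$$\langle G\rangle=\tfrac12\big\langle[(x-y)-(z-1)]^2\big\rangle+O(N^{-2}).$$

Inserting this and (A9) in (A2) gives (6). The expansions to all orders follow from (A1)–(A3) and lemma 2.

For the last sentence of the theorem, write $1/y=\sum_{m=0}^3(1-y)^m+(1-y)^4/y$ when $y>0$. Lemma 1, (A3) and $1/y\le N$ show that $\langle1/y\rangle'=1+O(1/N)$. The replacement thus changes (6) by $O(N^{-2})$. This completes the proof. ∎

## Appendix B. Three supplements

### B.1. The second term

Take the random design. Let $t(i|s)$ be the mean of $E_i^3$ given $s$, and let $t(i)=\sum_sp(s)t(i|s)$. In (A1) substitute

$$\sum_ip(s,i)D(x,y)=\sum_ip(s,i)D(x,1)-p(s)D(y,1).$$

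Each term now has the form $p\langle D(w,1)\rangle$, where $pw$ is the mean of $N$ independent copies of a variable whose first three moments we call $p,q,t$. By (A6) with $k=8$ and lemma 1,

$$\langle D(w,1)\rangle=\big\langle\tfrac12(w-1)^2-\tfrac16(w-1)^3+\tfrac1{12}(w-1)^4\big\rangle+O(N^{-3}).$$

The second, third and fourth central moments of $w$ are

$$\frac{q-p^2}{Np^2},\qquad \frac{t-3pq+2p^3}{N^2p^3},\qquad \frac{3(q-p^2)^2}{N^2p^4}+O(N^{-3}).$$

So the $N^{-2}$ term of $p\langle D(w,1)\rangle$ is $(\kappa-p)/(12N^2)$, where $\kappa=(3q^2-2pt)/p^3$. For $w=x$ the moments $p,q,t$ are $p(s)$ times the conditional ones, and for $w=y$ they all equal $p(s)$. Summing, we find

$$C_2=\frac1{12N^2}\Big\{\sum_s\frac1{p(s)}\Big[\sum_i\kappa(i|s)-1\Big]-\Big[\sum_i\kappa(i)-1\Big]\Big\}. \tag{B1}$$

To this order, (B1) agrees with equation (A9) of PT, except that their last bracket is printed with $+1$. The sign must be as in (B1), because the bias vanishes identically when $S=1$.

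### B.2. Proof of the uniform bound

Fix a cell and write $n=n_{si}\ge1$, $n_s=Np(s)$ and $n_i=Np(i)$. In this subsection all implied constants are independent of $N$, the probabilities and the regularization.

Each of $x,y,z$ is a sum of independent terms in $[0,1/n]$, with total mean one. In the proof of lemma 1, a block of $m$ factors, summed over its trial, therefore contributes at most $2n^{1-m}$ in absolute value. Hence a monomial of fixed degree $k$ has average $O(n^{-\lceil k/2\rceil})$. For powers of $y-1$ alone we may replace $n$ by $n_s$, and for powers of $z-1$ alone by $n_i$.

Apply $1/w\le2+(w-1)^2/w$ to $y$ and to $z$, and use $1/y\le n_s$ and $x/z\le n_i/n\le n_i$. Wherever the left sides are defined, this gives

$$\frac1y\le2+n_s(y-1)^2,\qquad \frac xz\le2x+n_i(z-1)^2. \tag{B2}$$

Every fixed moment of the right sides is $O(1)$, and so is every fixed moment of $x,y,z$. The bound in (A8) equals $x^2/y+y$, $x(x/z)/y^2+z$ or $w^2+1$ in the three cases. Thus $\langle F^2\rangle=O(1)$ by Hölder's inequality.

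The Cauchy–Schwarz inequality in (A7), with $k=4$, now gives $\langle F-F_4\rangle=O(n^{-2})$. The monomials of degree at least three that were discarded in appendix A also have averages $O(n^{-2})$. Finally, $\pi\le \mathrm e^{-1}$, $\langle G\rangle=O(1)$, and (A3) gives $\pi,|\epsilon|\le \mathrm e^{1-n_s}=O(n^{-2})$. Summing over cells in (A1) and (A2), with $p(i)=\sum_sp(s,i)$, proves (10). ∎

### B.3. Proof for unbinned kernels

Assume (a) and (b) of section 3.3. Since $\ell\le-\ln p(s)$ and $-p(r|s)\ell\le p(r)$, the function $p(r|s)\ell$ is integrable. Thus (A1)–(A3) hold with integrals, provided the divergence terms are integrable, as the bounds below show.

By (a), both lemmas and (A9) hold at almost every $r$, with constants depending on $r$. Hence $N$ times each divergence integrand converges pointwise to the required limit. It remains to dominate these integrands uniformly in $N$.

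Let $h(r)=\sum_sq(r|s)/p(r|s)$, which is integrable by (b). We shall use $p(r)\ge p(s)p(r|s)$ repeatedly. When $N_s\ge1$, put $u=x/y$. Given the stimuli, $u$ has mean one and variance $v(r|s)/[N_sp(r|s)^2]$. By (A8), $D(x,y)\le y(u-1)^2$ and $D(z,1)\le(z-1)^2$. Therefore

$$Np(s,r)\langle D(x,y)\rangle\le h(r),\qquad Np(r)\langle D(z,1)\rangle\le \frac{q(r)}{p(r)}\le h(r).$$

For $G=D(u,z)$, the inequalities $\ln u\le u-1$ and $-\ln z\le1/z-1$ give

$$G\le(u-1)^2-(u-1)(z-1)+\frac uz(z-1)^2,\qquad \frac uz\le\frac{p(r)}{p(r|s)\,p_N(s)},$$

where $u/z$ is read as zero if $z=0$.

Given the stimuli, the covariance of $u$ and $z$ is non-negative, so the middle term can be dropped on averaging. The conditional variance of $z$ is at most $h(r)/[Np(r)p_{\min}]$, where $p_{\min}=\min_sp(s)$. Its conditional mean is a convex combination of the numbers $y_{s'}=p_N(s')/p(s')$. It follows that

$$Np(r|s)\langle G\rangle\le\Big\langle\frac{\mathbf 1[N_s\ge1]}{p_N(s)}\Big[h(r)+\frac{h(r)}{p_{\min}}+p(r)\,N\sum_{s'}(y_{s'}-1)^2\Big]\Big\rangle.$$

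By the first inequality in (B2), lemma 1 and the Cauchy–Schwarz inequality, the right side is at most a constant times $h(r)+p(r)$. The constant is independent of $N$ and $r$. Dominated convergence now gives (4) with error $o(1/N)$. ∎
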